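# A short proof of consistency of the cumulant M-estimator for Lévy-driven Ornstein–Uhlenbeck processes

Claude

*Autonomous unpublished manuscript*

Jongbloed, van der Meulen and van der Vaart (2005) estimate the canonical function of a driftless positive self-decomposable distribution by a least-squares fit of cumulant functions. They prove consistency, almost surely or in probability, when the preliminary characteristic functions converge pointwise in the same sense and the true canonical function lies below a given envelope. We derive this theorem from two short deterministic lemmas. The envelope is needed only to guarantee that a minimizer exists, so the proof also covers their sieved estimator, on grids whose mesh tends to zero and whose range tends to infinity. We also give a direct proof of their theorem that, under a logarithmic moment condition, the stationary Ornstein–Uhlenbeck process driven by a driftless increasing Lévy process is β-mixing.

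*Keywords:* β-mixing; canonical function; Laplace transform; random characteristic function; self-decomposability

## 1. Introduction

Let $Z$ be a driftless increasing Lévy process with Lévy measure $\rho$, and let $\lambda>0$. The associated *Ornstein–Uhlenbeck* (OU) *process* solves

$$\mathrm dX_t=-\lambda X_t\,\mathrm dt+\mathrm dZ(\lambda t),\qquad t\ge 0. \tag{1.1}$$

Under the condition

$$\int_2^\infty \log x\,\rho(\mathrm dx)<\infty, \tag{1.2}$$

its transition probabilities $P_t(x,\cdot)$ converge weakly to a unique invariant distribution $\pi_0$, with characteristic function

$$\psi_0(t)=\exp\left(\int_0^\infty(e^{itx}-1)\frac{k_0(x)}{x}\,\mathrm dx\right),\qquad k_0(x)=\rho(x,\infty)$$

(Sato 1999, Theorem 17.5 and Corollary 17.9). Estimating $\rho$ from a sample of the stationary process thus amounts to estimating the decreasing *canonical function* $k_0$.

Jongbloed, van der Meulen and van der Vaart (2005), henceforth JMV, introduced the *cumulant M-estimator* for this purpose. Their main result, Theorem 5.3, states that it is consistent if $k_0$ lies below the envelope used to define the estimator and if the preliminary estimators of $\psi_0$ are characteristic functions that are consistent at each point. Our aim is to simplify the proof.

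The argument in JMV has two parts. One part turns pointwise convergence of random characteristic functions into uniform convergence. It uses the Arzelà–Ascoli theorem, a separate tightness proof for each mode of convergence, and repeated diagonal extractions. We replace all of this by one inequality, which bounds a supremum by an integral.

The other part passes from cumulant functions back to canonical functions. It uses compactness of the parameter set, uniqueness of the Lévy–Khinchine representation, and a quoted uniqueness theorem for characteristic functions of positive variables. We instead evaluate the cumulant function on the imaginary axis, where its increments form the Laplace transform of a decreasing function. This gives continuity of the inverse map on the whole cone of canonical functions, with no envelope.

We know of no other proof of the consistency theorem. Jongbloed and van der Meulen (2006) treat parametric models, and Kurisu (2019) studies a different estimator in the compound Poisson case. The ideas behind our lemmas are classical. The inequality is a quantitative form of the averaging argument for Raikov's theorem on positive definite functions (see Folland 1995, Section 3.3). For related results on almost sure convergence of random measures, see Berti *et al.* (2006). The passage to the imaginary axis is the argument of the Khinchin–Ostrowski theorem on bounded analytic functions. Its closest probabilistic precedent is Zygmund (1951), on characteristic functions that converge only on an interval. The triangle inequality (5.3) and the existence argument in Corollary 4.2 come from JMV.

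To apply their theorem to OU data, JMV show that $X$ is β-mixing, using Harris recurrence and irreducibility of a skeleton chain. Masuda (2004) and Kevei (2018) obtain ergodic properties by Foster–Lyapunov methods. Wang (2012) uses coupling, under further conditions on the Lévy measure. We condition on everything except one jump time. This is the stratification device with which Nourdin and Simon (2006) and Bertoin *et al.* (2008) prove absolute continuity.

Section 2 fixes notation and states two textbook facts. Section 3 treats β-mixing. Sections 4 and 5, which do not depend on Section 3, contain the definition of the estimator and the proof of the main result, Theorem 5.2. Section 6 applies it to sampled OU processes and to the sieved estimator.

## 2. Preliminaries

### 2.1. Canonical functions and cumulants

Put $\mu(\mathrm dx)=x^{-1}(1\wedge x)\,\mathrm dx$ on $(0,\infty)$ and $\|k\|_\mu=\int|k|\,\mathrm d\mu$. Let $K$ be the cone of non-negative, decreasing, right-continuous functions with $\|k\|_\mu<\infty$. For $k\in K$ define

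$$Lk(z)=\int_0^\infty(e^{izx}-1)\frac{k(x)}{x}\,\mathrm dx,\qquad \Im z\ge0.$$

On the real line, $e^{Lk}$ is the characteristic function of the driftless self-decomposable distribution with canonical function $k$.

For $\Im z\ge0$ we have $|e^{izx}-1|\le(|z|\vee2)(1\wedge x)$. Hence $Lk$ is continuous on the closed upper half-plane and holomorphic in its interior, and

$$|Lk(z)-Lk'(z)|\le(|z|\vee2)\,\|k-k'\|_\mu,\qquad k,k'\in K. \tag{2.1}$$

Also $|e^{Lk(z)}|\le1$, because $\Re(e^{izx}-1)\le0$.

### 2.2. Two classical facts

The first is *Jensen's inequality* for the half-plane (Garnett 1981, Section II.4). If $D$ is bounded and continuous on $\{\Im z\ge0\}$ and holomorphic in the interior, then

$$\log|D(is)|\le\int_{\mathbb R}\log|D(t)|\,\frac{s}{\pi(s^2+t^2)}\,\mathrm dt,\qquad s>0, \tag{2.2}$$

where $\log 0=-\infty$.

The second is the *continuity theorem for Laplace transforms* (Feller 1971, Section XIII.1). Let $f_n,f_0\ge0$ be integrable on $(0,\infty)$. If $\int e^{-sx}f_n(x)\,\mathrm dx\to\int e^{-sx}f_0(x)\,\mathrm dx$ for all $s\ge0$, then $\int_a^bf_n\to\int_a^bf_0$ whenever $0\le a<b<\infty$.

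## 3. β-mixing of the OU process

Write $\|\nu\|_{\rm TV}$ for the total mass of $|\nu|$. The stationary OU process is β-mixing precisely when

$$\beta(t):=\int\|P_t(x,\cdot)-\pi_0\|_{\rm TV}\,\pi_0(\mathrm dx)$$

tends to zero as $t\to\infty$ (Davydov 1973). The next result is Theorem 3.1 of JMV.

**Theorem 3.1.** *Under* (1.2)*, the stationary solution of* (1.1) *is β-mixing.*

**Proof.** If $\rho=0$, then $\pi_0$ is the point mass at zero and $\beta\equiv0$. Otherwise fix $a>0$ with $\rho(a,\infty)>0$.

Put $Y_t=\int_{(0,t]}e^{-\lambda s}\,\mathrm dZ(\lambda s)$. The solution of (1.1) started at $x$ is $e^{-\lambda t}x+\int_{(0,t]}e^{-\lambda(t-s)}\,\mathrm dZ(\lambda s)$. Reversing time on $[0,t]$ shows that $P_t(x,\cdot)$ is the law of $e^{-\lambda t}x+Y_t$. Since $Y_t$ increases and converges in law to $\pi_0$, its limit $Y_\infty$ is almost surely finite and has law $\pi_0$.

Let $T_1<T_2<\cdots$ be the times at which $s\mapsto Z(\lambda s)$ jumps by more than $a$, and let $J_1,J_2,\ldots$ be the sizes of these jumps. The $T_j$ form a Poisson process, independent of the $J_j$ and of the process of jumps of size at most $a$. Let $\mathcal G$ be generated by that process of small jumps, all the $J_j$, and $T_2,T_3,\ldots$.

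Given $\mathcal G$, the time $T_1$ is uniform on $(0,T_2)$. Since $Y_\infty-J_1e^{-\lambda T_1}$ is $\mathcal G$-measurable, $Y_\infty$ has a conditional Lebesgue density $p$. On the event $\{T_2\le t\}\in\mathcal G$, the variable $r_t=Y_\infty-Y_t-e^{-\lambda t}x$ is $\mathcal G$-measurable, so there $e^{-\lambda t}x+Y_t$ has conditional density $p(\cdot+r_t)$. Therefore

$$\|P_t(x,\cdot)-\pi_0\|_{\rm TV}\le2P(T_2>t)+E\int|p(y+r_t)-p(y)|\,\mathrm dy.$$

The inner integral is at most 2. It tends to zero almost surely, because $r_t\to0$ and translation is continuous in $L^1(\mathbb R)$. Bounded convergence, first under $P$ and then under $\pi_0$, gives $\beta(t)\to0$. □

## 4. The cumulant M-estimator

Fix $k_0\in K$, and write $g_0=Lk_0$ and $\psi_0=e^{g_0}$. Let $\tilde\psi_n$ be random characteristic functions satisfying one of the conditions

$$\tilde\psi_n(t)\to\psi_0(t)\ \text{almost surely, for each }t\in\mathbb R, \tag{4.1}$$

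$$\tilde\psi_n(t)\to\psi_0(t)\ \text{in probability, for each }t\in\mathbb R. \tag{4.2}$$

Let $w\ge0$ be a compactly supported weight with $0<\int w<\infty$. (JMV also take $w$ to be even and positive near the origin, which we do not need.) Put $\|g\|_w^2=\int|g(t)|^2w(t)\,\mathrm dt$, and let $[-M,M]$ be the smallest symmetric interval containing the support of $w$.

If $\tilde\psi_n$ has no zero in $[-M,M]$, let $\tilde g_n$ be its continuous logarithm there, normalized by $\tilde g_n(0)=0$. Otherwise put $\tilde g_n=0$; this convention will play no role.

Given an envelope $k_R\in K$, let $K_R=\{k\in K:k\le k_R\}$. The cumulant M-estimator is

$$\hat k_n=\operatorname*{argmin}_{k\in K_R}\|Lk-\tilde g_n\|_w. \tag{4.3}$$

Our first lemma shows that $L$ has a continuous inverse on all of $L(K)$.

**Lemma 4.1.** *If $k_n,k_0\in K$ and $\|Lk_n-Lk_0\|_w\to0$, then $\|k_n-k_0\|_\mu\to0$.*

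**Proof.** It is enough to show that every subsequence has a further subsequence along which the conclusion holds. We may therefore assume that $Lk_n\to Lk_0$ almost everywhere on $\{w>0\}$.

Let $D_n=(e^{Lk_n}-e^{Lk_0})/2$. The functions $-\log|D_n|$ are non-negative, and they tend to infinity on a subset of $\mathbb R$ of positive measure. By (2.2) and Fatou's lemma, $D_n(is)\to0$ for each $s>0$. The numbers $Lk_n(is)$ and $Lk_0(is)$ are real, so $Lk_n(is)\to Lk_0(is)$. This also holds at $s=0$, where both sides vanish.

For $n\ge0$ put $f_n(x)=k_n(x)(1-e^{-x})/x$. These functions are non-negative, decreasing and integrable. For every $s\ge0$,

$$\int_0^\infty e^{-sx}f_n(x)\,\mathrm dx=Lk_n(is)-Lk_n(i(s+1))\longrightarrow\int_0^\infty e^{-sx}f_0(x)\,\mathrm dx. \tag{4.4}$$

Hence the integrals of $f_n$ over bounded intervals converge to those of $f_0$. By monotonicity,

$$\frac1h\int_x^{x+h}f_n\le f_n(x)\le\frac1h\int_{x-h}^xf_n,\qquad 0<h<x,$$

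so $f_n\to f_0$ at each continuity point of $f_0$, and thus almost everywhere. Taking $s=0$ in (4.4) gives $\int f_n\to\int f_0$. Scheffé's lemma and the bound $1\wedge x\le2(1-e^{-x})$ now yield

$$\|k_n-k_0\|_\mu\le2\int_0^\infty|f_n-f_0|\to0. \qquad\square$$

**Corollary 4.2.** *The minimizer in* (4.3) *exists, is unique and depends continuously on $\tilde g_n\in L^2(w)$. In particular, it is measurable.*

**Proof.** By Helly's selection theorem and dominated convergence, the convex set $K_R$ is compact for $\|\cdot\|_\mu$. By (2.1), $L(K_R)$ is compact and convex in $L^2(w)$. The nearest-point projection onto it is therefore well defined and continuous. Lemma 4.1, applied to constant sequences, shows that $L$ is one-to-one. Composing the projection with the continuous map $L^{-1}$ gives $\hat k_n$. □

**Remark 4.1.** This corollary is the only place where the envelope is used. As JMV observe, $L(K)$ is not closed: for $k_n=n\mathbf 1_{(0,1/n)}$ one has $Lk_n(t)\to it$. This does not affect Lemma 4.1, in which the limit is known to belong to $L(K)$.

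## 5. Consistency

Our second lemma bounds the uniform distance between two characteristic functions by an integral.

**Lemma 5.1.** *For any characteristic functions $\varphi,\psi$ and any $0<\delta\le M$,*

$$\sup_{|t|\le M}|\varphi(t)-\psi(t)|\le\frac3\delta\int_{-M}^M|\varphi(u)-\psi(u)|^{1/2}\,\mathrm du+3\sup_{0\le h\le\delta}|1-\psi(h)|^{1/2}.$$

**Proof.** If $Y$ has characteristic function $\varphi$, the Cauchy–Schwarz inequality gives

$$|\varphi(t+h)-\varphi(t)|^2\le E|e^{ihY}-1|^2\le2|1-\varphi(h)|.$$

The same holds for $\psi$. Put $d=|\varphi-\psi|$. Then $|1-\varphi(h)|\le d(h)+|1-\psi(h)|$, and $d\le\sqrt{2d}$ because $d\le2$. Hence

$$d(t)\le\sqrt{2d(t+h)}+\sqrt{2d(h)}+2\sqrt{2|1-\psi(h)|}.$$

Since $d$ is even, we may take $t\in[-M,0]$. Average over $h\in[0,\delta]$ and use $2\sqrt2<3$. □

The main theorem follows. Its last sentence is Theorem 5.3 of JMV.

**Theorem 5.2.** *Let $k_0\in K$. Let $\hat k_n$ be random elements of $K$ such that $\hat g_n=L\hat k_n$ satisfies*

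$$\|\hat g_n-\tilde g_n\|_w\le\|g_0-\tilde g_n\|_w+\eta_n \tag{5.1}$$

*for some constants $\eta_n\to0$. Then*

$$\|\hat g_n-g_0\|_w\to0\qquad\text{and}\qquad\|\hat k_n-k_0\|_\mu\to0, \tag{5.2}$$

*almost surely under* (4.1) *and in probability under* (4.2)*. In particular, these conclusions hold for the cumulant M-estimator* (4.3) *whenever $k_0\in K_R$.*

**Proof.** Put

$$I_n=\int_{-M}^M|\tilde\psi_n(t)-\psi_0(t)|^{1/2}\,\mathrm dt,\qquad\varepsilon_n=\sup_{|t|\le M}|\tilde\psi_n(t)-\psi_0(t)|.$$

The integrand is bounded by $\sqrt2$. It is jointly measurable, being continuous in $t$. Under (4.1), Fubini's theorem shows that almost surely it tends to zero for almost every $t$, so $I_n\to0$ almost surely. Under (4.2), Fubini's theorem and bounded convergence give $EI_n\to0$, so $I_n\to0$ in probability. From now on, convergence is meant in the corresponding sense.

Apply Lemma 5.1 to $\tilde\psi_n$ and $\psi_0$. The last term of the bound is non-random, does not depend on $n$, and vanishes as $\delta\downarrow0$. Hence $\varepsilon_n\to0$.

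Let $c=\min_{|t|\le M}|\psi_0(t)|$, which is positive since $\psi_0=e^{g_0}$. On the event $\{\varepsilon_n\le c/2\}$ we have $|\tilde\psi_n/\psi_0-1|\le\varepsilon_n/c\le1/2$ on $[-M,M]$. On this event, therefore, $\tilde\psi_n$ has no zero in $[-M,M]$ and $\tilde g_n=g_0+\log(\tilde\psi_n/\psi_0)$, with the principal logarithm. Using (5.1) and the bound $|\log(1+z)|\le2|z|$ for $|z|\le1/2$, we obtain there

$$\|\hat g_n-g_0\|_w\le2\|\tilde g_n-g_0\|_w+\eta_n\le\frac{4\|1\|_w}{c}\,\varepsilon_n+\eta_n. \tag{5.3}$$

This proves the first limit in (5.2). The second follows from Lemma 4.1 and the continuous mapping theorem.

Finally, if $k_0\in K_R$, then $k_0$ is a competitor in (4.3), so (5.1) holds with $\eta_n=0$. □

## 6. Applications

### 6.1. Data from the OU process

Let $X$ be the stationary solution of (1.1). For a sampling interval $\Delta_n>0$, take

$$\tilde\psi_n(u)=\frac1n\sum_{j=0}^{n-1}e^{iuX_{j\Delta_n}}.$$

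One variance bound verifies the assumptions on $\tilde\psi_n$ for both observation schemes of JMV.

**Proposition 6.1.** *Assume* (1.2)*. If $n\Delta_n\to\infty$, then* (4.2) *holds. If $\Delta_n=\Delta>0$ is fixed, then* (4.1) *holds.*

**Proof.** Fix $u$ and put $\xi_t=e^{iuX_t}-\psi_0(u)$. Since $E\xi_t=0$,

$$|E\,\xi_t\bar\xi_0|=\big|E\big[e^{-iuX_0}E(\xi_t\mid X_0)\big]\big|\le\beta(t).$$

By stationarity, Theorem 3.1 and bounded convergence,

$$E|\tilde\psi_n(u)-\psi_0(u)|^2\le\frac2n\sum_{j=0}^{n-1}\beta(j\Delta_n)=2\int_0^1\beta(\lfloor ns\rfloor\Delta_n)\,\mathrm ds\to0.$$

This gives (4.2). For fixed $\Delta$, Birkhoff's theorem shows that the average $\tilde\psi_n(u)$ of a bounded stationary sequence has an almost sure limit. By (4.2), that limit is $\psi_0(u)$. □

For independent observations from $\pi_0$, condition (4.1) is the strong law of large numbers.

### 6.2. The sieved estimator

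For a grid $\Theta$ with points $0=\theta_0<\theta_1<\cdots<\theta_N$, let $K_\Theta$ be the convex cone generated by the functions $\mathbf 1_{(0,\theta_j)}$, $1\le j\le N$. The estimator that JMV compute in their Section 6 is

$$\check k_n=\operatorname*{argmin}_{k\in K_\Theta}\|Lk-\tilde g_n\|_w.$$

The cone $L(K_\Theta)$ is finitely generated and hence closed, so $\check k_n$ is well defined and measurable as in Corollary 4.2. It is not constrained by an envelope, and so falls outside Theorem 5.3 of JMV.

**Corollary 6.2.** *Let $k_0\in K$, and let $\Theta=\Theta_n$ be non-random grids with $\max_j(\theta_j-\theta_{j-1})\to0$ and $\theta_N\to\infty$. Then $\|\check k_n-k_0\|_\mu\to0$, almost surely under* (4.1) *and in probability under* (4.2)*.*

**Proof.** For $x>0$, let $k_{0,n}(x)=k_0(\theta_j)$ if $\theta_{j-1}\le x<\theta_j$, and let $k_{0,n}(x)=0$ if $x\ge\theta_N$. Then $k_{0,n}\in K_{\Theta_n}$ and $0\le k_{0,n}\le k_0$. By right-continuity, $k_{0,n}\to k_0$ pointwise. Dominated convergence and (2.1) give $\eta_n:=\|Lk_{0,n}-g_0\|_w\to0$. Since

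$$\|L\check k_n-\tilde g_n\|_w\le\|Lk_{0,n}-\tilde g_n\|_w\le\|g_0-\tilde g_n\|_w+\eta_n,$$

Theorem 5.2 applies. □
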